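# Counting Test Cases for Polynomial Lasso Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leike and Tiwari use test cases to make a synthesized polynomial lasso program terminate. Their argument yields finitely many test cases, but no bound on their number. We determine the worst-case number for unguarded lassos whose intended program is *steerable*: along every path its exit test is affine in the inputs, and every path belongs to a terminating execution. Counter loops are of this kind. Suppose that the assignments have degree at most $d$ and depend affinely on $m$ unknowns, that the stem has no unknowns, and that the states of all instances have degree at most $e$ in the inputs. Then the worst-case number is exactly
$$\binom{m+D}{m}-1,\qquad D=1+(1+d+\dots+d^{e-1}).$$
For linear assignments and a linear stem this is $m(m+3)/2$, however many variables and branches are allowed. In contrast, even for $m=1$ there is no computable bound for quadratic counter loops with unrestricted $e$, nor for linear lassos with guards.

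## 1 Introduction

A common way to specify a program for synthesis is to write a sketch with unknown coefficients and to supply examples of the intended behavior. Each example costs effort and enlarges the constraint given to the solver, so one would like to know how many are needed. In this paper, we study this question for polynomial lasso programs, which consist of a stem, a loop with polynomial assignments, and an equation as exit condition.

In the synthesis method of Leike and Tiwari [13], an invariant ensures partial correctness and test cases are responsible for termination. A test case records an initial state, a sequence of transitions and the final state. It gives polynomial equations in the unknowns, and by the ascending chain condition finitely many of these equations imply the rest. As noted in [13, Sect. 7], this does not bound their number. We ask whether the number of test cases can be bounded by the number of unknowns, independently of the size of the program.

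There is reason for doubt. A test case with $k$ iterations gives equations of degree up to $k$ for linear assignments, and of degree exponential in $k$ otherwise. Moreover, it does not show intermediate states. A wrong program can deviate from the intended one for a long time, provided that the deviation vanishes when the loop is left.

We show that such a bound exists for steerable unguarded lassos whose states have bounded degree in the inputs. By moving the input along a line, we can stop the loop after any prefix of a given test case. Interpolation along this line recovers the unobserved states from shorter test cases, and reduces every test case to equations of the degree $D$ given in the abstract. It follows that counterexample-guided synthesis with shortest counterexamples needs at most $\binom{m+D}{m}-1$ of them (Theorem 1). For all $m,d,e\ge1$, some counter loop without branches requires this many test cases just to enforce termination (Theorem 2).

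Outside this class the situation changes completely. With a single unknown, no computable function of the program size bounds the number of test cases for unguarded counter loops with branches and quadratic assignments (Theorem 3). The same holds for linear lassos with guards whose intended program terminates (Theorem 4).

Our upper bound has some limitations. It needs the whole final state, as recorded in [13], and it does not cover divisions or unknowns in the stem. It is also a worst case over programs of any size, so a small sketch may need far fewer test cases.

## 2 Related Work

The finiteness argument of [13] is the closest earlier result, and we know of no later quantitative version. Hilbert's Basis Theorem plays the same role in Albert and Lawrence's proof that every language has a finite test set for morphisms [1]. Recent algebraic methods for loop synthesis start from invariants instead of test cases [2, 11].

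The quantity we study is a teaching dimension in the sense of Goldman and Kearns [8]. Jha and Seshia [10] relate it to the number of rounds in counterexample-guided synthesis [16], and they also consider minimal counterexamples. Complete test suites for automata go back to the W-method [4], which has been extended to weighted automata [12]. Their size depends on the number of states.

Sontag shows that $2m+1$ generic experiments distinguish all distinguishable values of $m$ parameters in an analytic system [17]. His experiments range over a connected manifold, whereas test cases fall into infinitely many families, one for each path. By Theorem 2, no bound linear in $m$ holds for lassos.

Counting dimensions to select few equations of bounded degree is classical; see Deza and Frankl [6]. Our contribution is the reduction to bounded degree and the construction showing that this degree is optimal.

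Polynomial equalities can be verified for programs with only disequality guards [15]. Theorem 3 exploits the one equality test that a counter loop makes at its exit. Its proof borrows two devices: replacing zero tests by resets [7], and cancelling invalid runs by multiplication with zero [3, 9].

## 3 Preliminaries

Throughout, $m,d,e\ge1$ are integers and $c=(c_1,\dots,c_m)$. We put $\delta_0=0$ and $\delta_{j+1}=1+d\delta_j$, so that $\delta_j=1+d+\dots+d^{j-1}$. Let
$$D=\delta_e+1,\qquad N(m,d,e)=\binom{m+D}{m}-1.$$
The polynomials in $\mathbb R[c]$ of degree at most $D$ that vanish at a given point form a vector space of dimension $N(m,d,e)$.

**Lemma 1 (Lagrange and Hermite Interpolation).** *Let $\theta_0,\dots,\theta_e$ be distinct reals. The coefficients of a univariate polynomial $Y$ of degree at most $e$ are linear functions of*

1. *$Y(\theta_0),\dots,Y(\theta_e)$, and also of*
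2. *$Y(\theta_1),\dots,Y(\theta_e)$ and the derivative $\dot Y(\theta_e)$.*

The next lemma describes the standard interpolation basis on the lattice points of a simplex [5].

**Lemma 2 (Lattice Polynomials).** *Let $\Gamma=\{\gamma\in\mathbb N^m\mid\gamma_1+\dots+\gamma_m\le D\}$. For every $\gamma\in\Gamma$ there is a product $P_\gamma(c)$ of $D$ affine functions that is positive at $\gamma$ and zero on the rest of $\Gamma$.*

*Proof.* Give every point the extra coordinate $c_0=D-c_1-\dots-c_m$, and put
$$P_\gamma(c)=\prod_{i=0}^m\ \prod_{0\le j<\gamma_i}(c_i-j).$$
Then $P_\gamma(\gamma)>0$. Any other $\gamma'\in\Gamma$ has $\gamma'_i<\gamma_i$ for some $0\le i\le m$, so one factor vanishes at $\gamma'$. ∎

A *counter machine* has finitely many locations and counters over $\mathbb N$, initially zero. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. Halting is undecidable for deterministic machines with two counters [14].

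## 4 Sketches and Test Cases

We define sketches and two requirements on a set of test cases. Post conditions play no role here. They only remove candidates, so our upper bound holds for all of them, and our lower bounds use the trivial one.

**Definition 1 (Sketch).** A *sketch* of degree at most $d$, with $n$ program variables and synthesis variables $c$, consists of

- a polynomial map $\sigma:\mathbb R^r\to\mathbb R^n$ from inputs to initial states, the *stem*,
- a finite nonempty set $\mathcal T$ of *transitions*, where each $\tau\in\mathcal T$ is a polynomial map $F^c_\tau:\mathbb R^n\to\mathbb R^n$ of degree at most $d$ whose coefficients are affine in $c$, and
- an *exit polynomial* $s:\mathbb R^n\to\mathbb R$.

Neither $\sigma$ nor $s$ depends on $c$. A point $\beta\in\mathbb R^m$ is an *instance*. For a *path* $w=\tau_1\dots\tau_k$ we write
$$F^\beta_w=F^\beta_{\tau_k}\circ\dots\circ F^\beta_{\tau_1},\qquad X^\beta_w=F^\beta_w\circ\sigma.$$
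The instance $\beta$ *terminates on* $x$ if every infinite sequence of transitions has a prefix $w$ with $s(X^\beta_w(x))=0$.

We fix an instance $\alpha$, the *reference*, which is the intended program.

**Definition 2 (Test Case).** A *test case* of $\alpha$ is a triple $t=(x,w,\nu)$ such that $\nu=X^\alpha_w(x)$, $s(\nu)=0$, and $s(X^\alpha_u(x))\ne0$ for every proper prefix $u$ of $w$. Its *length* is $|w|$. An instance $\beta$ *passes* $t$ if $X^\beta_w(x)=\nu$. It *adheres* to $t$ if $t$ is also a test case of $\beta$.

**Definition 3 (Sufficiency).** A set $\Sigma$ of test cases of $\alpha$ is *sufficient* if every instance that passes $\Sigma$ passes all test cases of $\alpha$. It *enforces termination* if every instance that adheres to $\Sigma$ terminates on all inputs on which $\alpha$ terminates.

**Lemma 3.** *A sufficient set enforces termination.*

*Proof.* If $\alpha$ terminates on $x$, then every infinite sequence of transitions has a prefix $w$ that belongs to a test case $(x,w,\nu)$. An instance that passes this test case exits after at most $|w|$ steps. ∎

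We prove the upper bound for sufficiency and the lower bounds for the weaker requirement.

**Definition 4 (Steerability).** Let $\ell_w=s\circ X^\alpha_w$. The reference is *steerable* if, for every $w\in\mathcal T^*$, the function $\ell_w$ is affine and $w$ is the path of some test case. We speak of a *counter loop* if $\ell_w(x)=k-|w|$ for all $w$, where $k$ is the first input.

Counter loops are steerable. So is the benchmark `gcd_lcmS` of [13], whose lasso omits the branch conditions: any sequence of its subtractions can be run backwards from the pair $(1,1)$ through pairs of distinct positive integers.

**Definition 5 (Input Degree).** A sketch has *input degree at most $e$* if $X^\beta_w$ has degree at most $e$ for all $\beta$ and $w$.

This holds for linear assignments and a stem of degree $e$. More generally, it holds if the variables have weights of at most $e$, and each weight bounds both the degree of the variable's initial value and the weighted degree of its assignments.

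**Example 1 (Running example).** The benchmark `productSY` of [13] has inputs $k,b$ and the following form, with $d=e=1$.

```
z := 0;  a := k;
while (a ≠ 0):
    (z, a) := (c1*b + c2*k + c3*a + c4*z + c5,  c6*a + c7);
```

The reference $(z,a):=(z+b,\,a-1)$ is a counter loop that computes $kb$. The solution reported in [13] uses $z:=z+b+a-(k+1)/2$ instead. After $j$ iterations it has $z=jb+ja/2$. The deviation $ja/2$ vanishes at the exit, so this instance passes every test case.

## 5 The Upper Bound

In this section, the sketch has degree at most $d$ and input degree at most $e$, and the reference is steerable. The first lemma finds test cases for all prefixes of a path on a single line of inputs.

**Lemma 4 (Prefixes).** *Let $(x,\tau_1\dots\tau_k,\nu)$ be a test case. There are $v\in\mathbb R^r$, distinct reals $\theta_0,\dots,\theta_{k-1}$ and states $\nu_0,\dots,\nu_{k-1}$ such that $(x+\theta_jv,\ \tau_1\dots\tau_j,\ \nu_j)$ is a test case for every $j<k$.*

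*Proof.* Write $\ell_j$ for $\ell_{\tau_1\dots\tau_j}$. For $j<k$ we have $\ell_j(x)\neq0$, so
$$\ell_j(x+v)=\ell_j(x)\,(1+\lambda_j(v))$$
for a linear form $\lambda_j$. By steerability, $\ell_j$ has a zero that is not a zero of any $\ell_i$ with $i<j$. Hence the forms $\lambda_j$ are nonzero and pairwise distinct. Choose $v$ such that the numbers $\lambda_j(v)$ are nonzero and pairwise distinct, and put $\theta_j=-1/\lambda_j(v)$. For $i,j<k$, we then have $\ell_i(x+\theta_jv)=0$ if and only if $i=j$. ∎

**Lemma 5 (Degree Reduction).** *For every test case $t=(x,w,\nu)$ there is a vector $Q_t\in\mathbb R[c]^n$ of degree at most $D$ such that*
$$X^\beta_w(x)-\nu=Q_t(\beta)$$
*for every instance $\beta$ that passes all test cases shorter than $t$.*

*Proof.* For a fixed state $y$ and a path $u$, the vector $F^c_u(y)$ has degree at most $\delta_{|u|}$ in $c$, by induction on $|u|$. This settles the case $|w|\le e$.

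Let $w=\tau_1\dots\tau_k$ with $k>e$, and apply Lemma 4. Let $\beta$ range over the instances that pass all test cases shorter than $t$. We say that a quantity has *order $\delta$* if, on these instances, it agrees with a fixed polynomial in $\beta$ of degree at most $\delta$.

Put $Y_j(\theta)=X^\beta_{\tau_1\dots\tau_j}(x+\theta v)$, which has degree at most $e$ in $\theta$. Since $\beta$ passes the test cases of Lemma 4, we have $Y_i(\theta_i)=\nu_i$ for $i<k$. Therefore, for $i\le j\le k$ and $i<k$,
$$Y_j(\theta_i)=F^\beta_{\tau_{i+1}\dots\tau_j}(\nu_i)\quad\text{has order }\delta_{j-i}.\tag{1}$$

By (1), the values of $Y_{k-1}$ at $\theta_{k-1-e},\dots,\theta_{k-1}$ have order $\delta_e$. By Lemma 1(1), so does $\dot Y_{k-1}(\theta_{k-1})$. The chain rule gives
$$\dot Y_k(\theta_{k-1})=J^\beta\,\dot Y_{k-1}(\theta_{k-1}),$$
where $J^\beta$ is the Jacobian of $F^\beta_{\tau_k}$ at the fixed state $\nu_{k-1}$. Its entries are affine in $\beta$, so $\dot Y_k(\theta_{k-1})$ has order $\delta_e+1=D$.

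Again by (1), the values of $Y_k$ at $\theta_{k-e},\dots,\theta_{k-1}$ have order $\delta_e$. Lemma 1(2) now shows that $Y_k(0)=X^\beta_w(x)$ has order $D$. ∎

**Example 2.** In Example 1, fix $b$ and let $\nu_k$ be the final state of the reference on input $(k,b)$. The stem satisfies $\sigma(k,b)=2\sigma(k-1,b)-\sigma(k-2,b)$, and affine maps preserve this relation. Given the two preceding test cases, the test case of length $k\geq2$ is therefore equivalent to
$$2F^c(\nu_{k-1})-F^c(F^c(\nu_{k-2}))=\nu_k.$$
These equations are quadratic in $c$ for every $k$.

We select test cases by the usual refinement loop: propose an instance that passes the test cases collected so far, and add one that it fails.

**Definition 6 (Refinement Sequence).** A *refinement sequence* is a sequence $(\beta_1,t_1),\dots,(\beta_L,t_L)$ in which each $\beta_i$ passes $t_1,\dots,t_{i-1}$, and $t_i$ is a shortest test case that $\beta_i$ does not pass.

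**Theorem 1 (Upper Bound).** *Consider a sketch with $m$ synthesis variables, degree at most $d$, input degree at most $e$ and a steerable reference. Every refinement sequence has at most $N(m,d,e)$ terms. In particular, there is a sufficient set of at most $N(m,d,e)$ test cases.*

*Proof.* The instance $\beta_i$ passes all test cases shorter than $t_i$ and fails $t_i$. By Lemma 5, some component $q_i$ of $Q_{t_i}$ has $q_i(\beta_i)\ne0$. The same lemma gives $q_i(\alpha)=0$.

Order the indices by the length of $t_i$, breaking ties by $i$. Suppose that $j$ precedes $i$. Then $\beta_i$ passes $t_j$, either because $t_j$ is shorter than $t_i$ or because $j<i$. It also passes all test cases shorter than $t_j$. Hence $q_j(\beta_i)=0$ by Lemma 5.

In this order, the matrix $(q_j(\beta_i))$ is triangular with nonzero diagonal. So $q_1,\dots,q_L$ are linearly independent polynomials of degree at most $D$ that vanish at $\alpha$, and $L\le N(m,d,e)$. The test cases of a refinement sequence that cannot be extended form a sufficient set. ∎

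For $e=1$ the bound is $m(m+3)/2$, whatever the degree of the assignments. The next example shows that the choice of shortest counterexamples matters.

**Example 3.** Consider the counter loop that starts with $y=(1,0)$ and repeats
$$(y_1,y_2):=(c\,y_1-y_2,\ y_1).$$
For the reference $c=0$ this map has order $4$. Let $p_1,\dots,p_H$ be the first $H$ odd primes, and put
$$\beta_j=2\cos(2\pi/p_j),\qquad K_j=4\prod_{i\ne j}p_i.$$
For $c=\beta_j$ the eigenvalues are two distinct primitive $p_j$-th roots of unity. Thus $y$ returns to $(1,0)$ after $K_i$ iterations if and only if $i\ne j$. With the test cases of lengths $K_1,\dots,K_H$ as counterexamples, the refinement loop can run for $H$ rounds, although $N(1,1,1)=2$.

## 6 The Lower Bound

We now construct sketches that attain the bound. They build products of $\delta_e$ affine functions of $c$ without revealing anything at the exit, and use cancellation to keep the input degree at most $e$.

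There is one input $k$ and one transition. Let $a=k-j$ after $j$ iterations. We keep $a,a^2,\dots,a^e$ in program variables, whose assignments are affine by the binomial theorem.

A variable *shows* $f(c,a)$ *at time* $j$ if, for all $c$ and $k$, its value is $f(c,k-j)$ after $j$ iterations and zero after any other number of iterations. A polynomial $f$ is *silent* if it has degree at most $e$ in $a$ and $f(c,0)$ does not depend on $c$.

**Definition 7 (Availability).** A polynomial $f$ is *available* if, for every sufficiently large $j$, we can add finitely many variables such that

- their initial values and assignments are as in Definition 1, with assignments of degree at most $d$,
- each of them shows a silent polynomial at some time, and
- one of them shows $f$ at time $j$.

Let $Z_i(a)=a(a+1)\cdots(a+i-1)$, with $Z_0=1$. Then
$$Z_{i+1}(a)=(a+i)Z_i(a),\qquad Z_{i+1}(a-1)=(a-1)Z_i(a).\tag{2}$$

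**Lemma 6 (Silent Products).** *Let $0\le i\le e$, let $h(c)$ be a product of at most $\delta_i$ affine functions, and let $q(a)$ have degree at most $e-i$. Then $hZ_iq$ is available.*

*Proof.* We use induction on the number of factors of $h$, for all $i$ and $q$ at once.

If $h$ is the empty product, then $f=Z_iq$ does not depend on $c$. Take variables $z_0,\dots,z_j$ with assignments $z_0:=0$ and $z_{l+1}:=z_l$. Initially $z_0=f(k-j)$ and the others are zero. Then $z_l$ shows the silent polynomial $f(a+l-j)$ at time $l$.

If $h$ has a factor, then the index is positive, and we rename it $i+1$. Write $h=\lambda g$ with $\lambda$ affine. The product $g$ has at most $\delta_{i+1}-1=d\delta_i$ factors. So $g=g_1\cdots g_d$, where each $g_l$ is a possibly empty product of at most $\delta_i$ factors. Put $\tilde q(a)=(a-1)q(a-1)$, which has degree at most $e-i$.

By induction, for large $j$ we can add variables $y_1,\dots,y_d$ and $y$ that show, respectively,
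$$g_1Z_i\tilde q,\quad g_2Z_i,\quad\dots,\quad g_dZ_i\qquad\text{and}\qquad gZ_{i+1}$$
at time $j-1$. Division with remainder gives
$$Z_i(a)^{d-1}=\kappa+(a+i)R(a),\qquad \kappa=Z_i(-i)^{d-1}\ne0.$$
Add a variable $z$, initially zero, with the assignment
$$z:=\frac{\lambda(c)}{\kappa}\,\big(y_1\cdots y_d-y\,R(a)\,\tilde q(a)\big).\tag{3}$$

If $d=1$ or $i=0$, then $R=0$. Otherwise $R\tilde q$ has degree at most $i(d-2)+e-1\le e(d-1)$ in $a$, so it can be written with degree at most $d-1$ in the variables holding $a,\dots,a^e$. In both cases (3) has degree at most $d$.

The right side of (3) is zero except at time $j-1$. At that time, by (2), it equals
$$\frac{\lambda g\,\tilde q\,Z_i}{\kappa}\big(Z_i^{d-1}-(a+i)R\big)=h\,\tilde q(a)\,Z_i(a)=h\,Z_{i+1}(a-1)\,q(a-1).$$
The iteration decrements $a$, so $z$ shows $hZ_{i+1}q$ at time $j$. This polynomial is silent because $Z_{i+1}(0)=0$. ∎

**Theorem 2 (Lower Bound).** *For all $m,d,e\ge1$ there is a counter loop with one transition, $m$ synthesis variables, degree at most $d$ and input degree at most $e$, for which every set that enforces termination has at least $N(m,d,e)$ test cases.*

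*Proof.* The set $\Gamma\setminus\{0\}$ of Lemma 2 has $N(m,d,e)$ elements. For each of them write $P_\gamma=\lambda_\gamma h_\gamma$, where $\lambda_\gamma$ is affine and $h_\gamma$ has $\delta_e$ factors.

Choose large, pairwise distinct times $j_\gamma$. By Lemma 6, we can add variables $y_\gamma$ that show $h_\gamma Z_e$ at time $j_\gamma-1$. Add variables $o_\gamma$, initially zero, with $o_\gamma:=\lambda_\gamma(c)\,y_\gamma$. Then $o_\gamma$ shows
$$P_\gamma(c)\,(a+1)\cdots(a+e)$$
at time $j_\gamma$. Every variable has degree at most $e$ in $k$ at all times. Let the exit polynomial be $s=a+\sum_\gamma o_\gamma$, and let $\alpha=0$. Under $\alpha$ all $o_\gamma$ vanish, so this is a counter loop with one test case for each $k\in\mathbb N$.

Consider an instance $\gamma\in\Gamma\setminus\{0\}$ and an input $k\in\mathbb N$. The variables $o_{\gamma'}$ with $\gamma'\ne\gamma$ vanish, and $o_\gamma\ge0$ while $a\ge0$. So the loop does not exit before time $k$. At time $k$ we have $a=0$, and every variable that shows a silent polynomial has the same value as under $\alpha$.

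If $k\ne j_\gamma$, then $o_\gamma=0$ at time $k$, and $\gamma$ adheres to the test case. If $k=j_\gamma$, then $s>0$ at time $k$ and $s=a<0$ afterwards, so $\gamma$ does not terminate. A set that enforces termination must therefore contain the test case of length $j_\gamma$ for every $\gamma\ne0$. ∎

## 7 Uncomputability

We now discuss the premises of Theorem 1. A class of programs with integer coefficients *has a computable bound* if there is a computable $B:\mathbb N\to\mathbb N$ such that every member of description length $l$ has a set of at most $B(l)$ test cases that enforces termination.

Both proofs below turn a deterministic two-counter machine $M$ effectively into a program. If $M$ halts after $H$ steps, the program lies in the class and needs at least $H-1$ test cases. A computable bound would thus bound $H$ and decide halting. We may assume that $M$ does not halt in fewer than two steps.

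First we drop the bound on the input degree.

**Theorem 3 (Quadratic Counter Loops).** *Counter loops of degree at most two, with one synthesis variable and any number of transitions, have no computable bound.*

*Proof.* We use the variables $a,i,u_1,u_2,b,f$, and a variable $z_q$ for each location $q$ of $M$ and for a new location $\mathsf{end}$. On input $k$, the stem sets $a=k$, $f=1$, $z_q=1$ for the initial location, and everything else to zero. The exit polynomial is $a+z_{\mathsf{end}}^2$.

Every transition has a source $q$, a target $q'$ and a weight $W$. It decrements $a$, increments $i$, sets $z_{q'}:=Wz_q$, and sets all other $z$-variables to zero. Let $G=(a-1)(a-i)(a-i-1)$. The transitions are as follows.

| transition | source and target | weight | further effect |
|---|---|---|---|
| increment $u_l$ | as in $M$ | $G\,(c-i)$ | $u_l:=u_l+1$ |
| decrement $u_l$ | as in $M$ | $G\,(c-i)\,u_l$ | $u_l:=u_l-1$ |
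| zero branch on $u_l$ | as in $M$ | $G\,(c-i)$ | $b:=b+u_l$, $u_l:=0$ |
| pause | $q\to q$, for $q\neq\mathsf{halt}$ in $M$ | $G\,f\,i$ | $f:=0$ |
| wait | $\mathsf{halt}\to\mathsf{halt}$ | $(a-1)(a-b)$ | none |
| stop | $\mathsf{halt}\to\mathsf{end}$ | $a-b$ | none |

The first six variables have affine assignments that do not involve $c$. We add a variable for each of their monomials of degree at most five; these also have affine assignments. The weights become affine in the variables, so the sketch has degree two. For the reference $c=0$, all $z$-variables vanish after the first step. Hence the sketch is a counter loop.

Fix any $c$, an integer input $k\ge1$ and a path $w$ of length $k$. The loop does not exit while $a>0$. In the last step $a=1$, so afterwards all $z$-variables except possibly $z_{\mathsf{end}}$ are zero. If $z_{\mathsf{end}}=0$, then $c$ adheres to the test case with path $w$. Otherwise the loop never exits, because from the next step on all $z$-variables are zero and $a<0$. In that case we say that $w$ *refutes* $c$.

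Suppose that $w$ refutes $c$. Then $w$ follows the locations from the initial one to $\mathsf{end}$, and all its weights are nonzero. Let it reach $\mathsf{halt}$ after $\rho$ steps. We draw three conclusions.

1. In these steps $a-i=k-2i$ starts positive, drops by two, and avoids $0$ and $1$. So $k-2(\rho-1)\ge2$, that is, $k-\rho\ge\rho$.
2. The factor $u_l$ keeps the counters nonnegative, and $b+u_1+u_2$ grows by at most one per step. So $b$ is an integer with $0\le b\le\rho$ when $\mathsf{halt}$ is reached.
3. In the remaining steps $a$ runs through $k-\rho,\dots,1$ and never equals $b$. So $b=0$.

Thus every zero branch was taken with a zero counter. The first $\rho$ steps are therefore the halting computation of $M$, with at most one pause because of the factor $f$.

Now let $M$ halt after $H$ steps, and let $c\in\{1,\dots,H-1\}$. If $w$ refutes $c$, then the step with $i=c$ is among the first $\rho$ steps. It must be the pause, since its weight would otherwise vanish. Hence a path refutes at most one of these $H-1$ instances.

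Each of them is refuted by some path. Insert a pause after $c$ steps of the computation, then wait $H$ times and stop. This path has $\rho=H+1$ and $k=2\rho$, and all its weights are nonzero. So at least $H-1$ test cases are needed. ∎

The proof also shows that sufficiency is undecidable for this class, since the empty set is sufficient exactly when $M$ does not halt.

Next we keep the assignments linear and use the general lassos of [13]. A transition may carry *guards*, which are equations that must hold for it to be taken, and the exit condition may be a conjunction. The test cases of an instance are its executions that reach the exit.

**Theorem 4 (Linear Lassos with Guards).** *Lassos with one synthesis variable, one initial state, a terminating reference, and affine assignments, guards and exit equations have no computable bound.*

*Proof.* From $M$ we construct a nondeterministic counter machine $M'$ that first simulates $M$ and counts its steps. If $M$ halts after $H$ steps, $M'$ chooses $j\in\{1,\dots,H\}$ and stops with the number $K_j$ of Example 3 in its first counter. In that case all runs of $M'$ are finite.

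The lasso has variables for the location and the counters of $M'$, and variables $a,y_1,y_2$ with initial values $1,1,0$. Its exit condition is
$$a=0\ \wedge\ y_1=1\ \wedge\ y_2=0.$$
Each move of $M'$ becomes a transition guarded by its source location. A zero branch on a counter $u$ has the further guard $u=0$. A decrementing branch performs $(a,u):=(u,u-1)$, so taking it with $u=0$ exits at once.

When $M'$ stops, a transition copies $K_j$ to $a$ and moves to a last location. The only transition there decrements $a$ and performs $(y_1,y_2):=(c\,y_1-y_2,\ y_1)$.

Let $M$ halt after $H$ steps. Executions that do not reach the last location are finite and independent of $c$. The others exit if and only if $K_j$ iterations return $y$ to $(1,0)$. By Example 3, the reference $c=0$ terminates. The instance $\beta_j$ adheres to every test case except those that enter the last location with $K_j$, and it does not terminate. So at least $H$ test cases are needed. ∎

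**Remark 1.** The lassos of Theorem 4 satisfy the hypothesis of the finiteness theorem in [13, Sect. 7]. All their terminating instances have the same test cases, so choosing another reference does not help.

**Remark 2.** For sufficiency, the guards can be removed. Add the square of each guard polynomial to an error variable, and require this variable to be zero at the exit. With variables for the quadratic monomials in the location and the counters, the assignments remain affine. The test cases have the same paths as before, so a sufficient set still needs $H$ elements. Hence steerability cannot be dropped from Theorem 1, even for $m=d=e=1$.

## 8 Conclusion

We determined how many test cases are needed for unguarded sketches with a steerable reference and bounded input degree. The worst case is exactly $N(m,d,e)$, both for enforcing termination and for implying all other test cases, and shortest counterexamples always stay within it (Theorems 1 and 2). For quadratic counter loops of unrestricted input degree, and for linear lassos with guards, there is no computable bound (Theorems 3 and 4).

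The proof of Theorem 3 uses branches, and we do not know whether counter loops with a single transition have a computable bound. The sketches of Theorem 2 have many variables, so the exact worst case for a fixed number of variables also remains open.
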